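# A short proof of the minimax upper bounds for Besov classes in density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density on $[0,1]$ is to be estimated in $\mathbb L^p$, $1\le p<\infty$. It belongs to a Besov class $\mathcal B^\alpha_{\pi,\infty}(R)$ with $0<\pi<p$ and $\alpha>1/\pi-1/p$, and may be unbounded. We give a short proof of the upper bounds of Sart (2021), using a different piecewise polynomial estimator. With degree $r$, this estimator adapts, up to logarithmic factors, to all such classes with $\alpha<r+1$. All the rates come from a single sum, and the logarithmic factors are explicit.

**Keywords and phrases:** Adaptive estimation, Besov spaces, minimax risk, unbounded densities.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations drawn from an unknown density $f$ on $[0,1]$. Given $p\in[1,\infty)$ and a class of densities $\mathcal F\subset\mathbb L^p([0,1])$, the minimax risk is

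$$\mathcal R_p(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\big[\|\hat f-f\|_p^p\big]^{1/p},$$

where $\hat f$ ranges over the $\mathcal F$-valued estimators. We are concerned with $\mathcal F=\mathcal B^\alpha_{\pi,\infty}(R)$ for $0<\pi<p$ and $\alpha>1/\pi-1/p$.

When $\alpha>1/\pi$, the densities are uniformly bounded and the rates are classical, see [DJKP96]. When $\alpha\le1/\pi$, they may be unbounded. Birgé [Bir14] showed for $p=2$ that the usual exponent $\alpha/(1+2\alpha)$ can then be out of reach. Sart [Sar21] proved that, up to logarithmic factors, the correct exponent in this range is

$$\min\left\{\frac{\alpha}{1+2\alpha},\ \frac{\alpha-1/\pi+1/p}{1+\alpha-1/\pi}\right\}.$$

His lower bound has a short proof. The main work lies in the upper bound, his Theorem 1, and in its adaptive form, his Theorem 6.

His argument is the only complete one we know. It starts from an oracle inequality for a penalized choice among tree-structured partitions. It then constructs approximating partitions with control on both the number and the lengths of their intervals. Finally, it combines these with an embedding into $\mathbb L^q$, treating six parameter regimes in turn.

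Our purpose is to reach the same bounds more directly. At each point, we clip a running estimate to a sequence of confidence intervals, from coarse to fine resolution. Its oracle inequality rests on the fact that the projection of a real number onto an interval lies between that number and every point of the interval. One sequence of functions then controls both the bias and the variance, and Markov's inequality reduces the risk to one sum, the same in every regime. No partition is selected or constructed, and no embedding theorem is invoked. Beyond elementary analysis, we use only the inequalities of Bernstein and Jackson.

Several ingredients are borrowed. Integrating a pointwise oracle inequality is the strategy of [LMS97], and the formulation of pointwise adaptation through confidence intervals comes from [GN97]. Successive projections onto confidence regions were used in $\mathbb L^2$ by [Alq08]. Data-driven widths like ours appear in [RBRTM11, GL14, LW19, Sar21].

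The closest works in method are [GL14], which integrates over level sets for bounded densities, and [LW19], which allows densities in a weak $\mathbb L^q$ space. Sart already suggested that the kernel estimator of [LW19] might attain his rate. For $p>1$, Theorem 2 of that paper bounds its risk by an expression that remains to be optimized and integrated for the class at hand. Our contribution is the short treatment of the clipping rule, together with inequality (12) below, which handles all regimes at once, including $p=1$ and $\pi<1$.

Section 2 states the minimax bound. Section 3 presents the estimator, two intermediate propositions and the adaptive bound. Section 4 contains the proofs.

## 2. Minimax results

### 2.1. Besov classes

Let $\alpha,\pi>0$ and $\rho=\lfloor\alpha\rfloor+1$. For $f\in\mathbb L^\pi([0,1])$, put

$$\omega_\pi(f,t)=\sup_{0<h\le \min\{t,1/\rho\}}\left(\int_0^{1-\rho h}\Big|\sum_{l=0}^{\rho}\binom{\rho}{l}(-1)^{\rho-l}f(x+lh)\Big|^\pi\,\mathrm dx\right)^{1/\pi}.$$

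We write $\mathcal B^\alpha_{\pi,\infty}(R)$ for the set of densities $f\in\mathbb L^\pi([0,1])$ such that $\omega_\pi(f,t)\le Rt^\alpha$ for all $t>0$.

Let $\mathcal D_j$ be the partition of $[0,1]$ into $2^j$ intervals of equal length. Jackson's inequality states that, for $0<\pi<\infty$, $f\in\mathbb L^\pi([0,1])$ and $j\ge0$, there is a function $g_j$, polynomial of degree less than $\rho$ on each interval of $\mathcal D_j$, such that

$$\|f-g_j\|_\pi\le C(\rho,\pi)\,\omega_\pi(f,2^{-j}).\tag{1}$$

This is the piecewise form of Whitney's theorem, see [DL93, Chapters 6 and 12] and [DP88].

### 2.2. Upper bound

For $0<\pi<p$ and $\alpha>1/\pi-1/p$, set

$$\gamma=\frac1\pi-\alpha,\qquad d=\begin{cases}1-\gamma&\text{if }\gamma\ge0,\\1-2\gamma&\text{if }\gamma<0,\end{cases}\qquad \nu=\frac{\alpha}{1+2\alpha},\qquad\mu=\frac{1/p-\gamma}{d}.$$

Since $\gamma<1/p\le 1$, both $d$ and $\mu$ are positive. The exponents in our bounds are

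$$\psi=\min\{\nu,\mu\},\qquad\tau=\frac1p\Big(\mathbb 1_{\{\mu=\nu\}}+\mathbb 1_{\{\gamma=0,\ \mu\le\nu\}}\Big).$$

**Theorem 1.** *Assume that $1\le p<\infty$, $0<\pi<p$, $\alpha>1/\pi-1/p$ and $R>0$. There is a constant $c=c(R,p,\pi,\alpha)$ such that, for all sufficiently large $n$,*

$$\mathcal R_p\big(\mathcal B^\alpha_{\pi,\infty}(R)\big)\le c\,(\log n)^{\psi+\tau}\,n^{-\psi}.$$

For $\alpha\le1/\pi$, this is Theorem 1 of [Sar21], with an explicit power of the logarithm. In that range, Proposition 2 of [Sar21] gives a lower bound of order $n^{-\psi}$, which we neither use nor reprove.

The regimes of [Sar21] correspond to the sign of $\mu-\nu$. If $\alpha\le1/\pi$, this is the sign of $\alpha^2+(2/p-1/\pi)\alpha-(1/\pi-1/p)$, and hence of $\alpha-\bar\alpha$, where $\bar\alpha$ is the positive root of this polynomial. If $\alpha>1/\pi$, it is the sign of $\alpha-(p-\pi)/(2\pi)$.

## 3. Estimation procedure

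Fix $p\in[1,\infty)$, an integer $r\ge0$ and $n\ge3$, and put $\kappa=(r+1)^2$. We write $I_j(x)$ for the interval of $\mathcal D_j$ containing $x$, and $|E|$ for the Lebesgue measure of $E$. The value of $C$ may differ between occurrences, but never depends on $n$, $f$, $x$ or a resolution level.

### 3.1. Projection estimators

For $I\in\mathcal D_j$, let $\varphi_{I,0},\dots,\varphi_{I,r}$ be the orthonormal Legendre polynomials of $I$, extended by zero. They satisfy $\|\varphi_{I,l}\|_\infty^2=(2l+1)2^j$. The kernel $K_j(x,y)=\sum_{I\in\mathcal D_j}\sum_{l=0}^r\varphi_{I,l}(x)\varphi_{I,l}(y)$ therefore obeys

$$|K_j(x,y)|\le\kappa2^j\,\mathbb 1_{I_j(x)}(y).\tag{2}$$

The operator $P_jg(x)=\int K_j(x,y)g(y)\,\mathrm dy$ fixes the piecewise polynomials of degree at most $r$ on $\mathcal D_j$, and preserves the integral over each $I\in\mathcal D_j$. We set

$$f_j=P_jf,\qquad\bar f_j(x)=2^j\int_{I_j(x)}f,\qquad\hat f_j(x)=\frac1n\sum_{i=1}^nK_j(x,X_i).$$

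### 3.2. Clipping rule

Let $N_j(x)$ be the number of observations in $I_j(x)$, and let

$$L_j=p\,(j+\log n),\qquad\hat t_j(x)=\frac{\kappa2^j}{n}\Big(2\sqrt{N_j(x)L_j}+4L_j\Big).$$

Start from $\tilde f_{-1}=0$. For $j=0,\dots,n$, let $\tilde f_j(x)$ be the point of the interval

$$\big[\hat f_j(x)-\hat t_j(x),\ \hat f_j(x)+\hat t_j(x)\big]\tag{3}$$

nearest to $\tilde f_{j-1}(x)$. The estimator is $\hat f=\tilde f_n$.

It depends only on the data, $p$ and $r$. Being obtained through finitely many maxima and minima, it is piecewise polynomial of degree at most $r$.

### 3.3. Risk bound

The deterministic counterpart of $\hat t_j$ and the best pointwise trade-off between bias and noise are

$$t_j=\sqrt{\frac{2^jL_j\bar f_j}{n}}+\frac{2^jL_j}{n},\qquad U=\min_{0\le j\le n}\Big\{\sup_{l\ge j}|f_l-f|+t_j\Big\}.$$

**Proposition 2.** *There is a constant $C=C(p,r)$ such that, for every density $f$ on $[0,1]$,*

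$$\mathbb E_f\big[\|\hat f-f\|_p^p\big]\le C\big(\|U\|_p^p+n^{-p}\big).$$

### 3.4. Approximation

To bound $U$, we must control the bias and the local means $\bar f_j$. The same functions serve both purposes. For $i\ge0$, let

$$s_i=\begin{cases}i+1&\text{if }\gamma=0,\\1&\text{otherwise,}\end{cases}\qquad\sigma_i=s_i\,2^{i\max\{\gamma,0\}}.$$

Thus $2^{i\gamma}\le\sigma_i$ and $\sum_{l=0}^i2^{l\gamma}\le C\sigma_i$.

**Proposition 3.** *Let $0<\pi<p$, $1/\pi-1/p<\alpha<r+1$ and $f\in\mathcal B^\alpha_{\pi,\infty}(R)$. There are functions $B_0\ge B_1\ge\dots\ge0$ such that, for all $i,j\ge0$,*

$$\sup_{l\ge j}|f_l-f|\le B_j,\qquad\bar f_j\le C\sigma_i+B_i\qquad\text{almost everywhere},\tag{4}$$

$$\|B_j\|_\pi\le C2^{-j\alpha},\qquad\|B_j\|_p\le C2^{-j(1/p-\gamma)},\tag{5}$$

*where $C=C(R,p,\pi,\alpha,r)$.*

### 3.5. Minimax bound

The two propositions lead to the adaptive form of Theorem 1.

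**Theorem 4.** *Let $\hat f$ be the estimator of Section 3.2, built with $p\in[1,\infty)$ and $r\ge0$. Whenever $0<\pi<p$, $1/\pi-1/p<\alpha<r+1$ and $R>0$, we have for all sufficiently large $n$*

$$\sup_{f\in\mathcal B^\alpha_{\pi,\infty}(R)}\mathbb E_f\big[\|\hat f-f\|_p^p\big]^{1/p}\le C(\log n)^\tau\Big(\frac{\log n}{n}\Big)^\psi,$$

*where $C=C(R,p,\pi,\alpha,r)$.*

This is the guarantee that Theorem 6 of [Sar21] gives for the estimator of that paper, over the same range of parameters. All the values of $\tau$ specified there are recovered:

- $\tau=0$ if $\bar\alpha<\alpha\le1/\pi$;
- $\tau=0$ if $\alpha>1/\pi$ and $\alpha\ne(p-\pi)/(2\pi)$;
- $\tau=1/p$ if $\alpha>1/\pi$ and $\alpha=(p-\pi)/(2\pi)$.

We also get $\tau=0$ when $\alpha<\min\{\bar\alpha,1/\pi\}$. In [Sar21, Section 3.6], this is stated under an additional uniform bound on $\|f\|_{1/\gamma}$. We make no claim that our logarithmic factors are optimal.

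## 4. Proofs

### 4.1. Proof of Proposition 2

We fix $x$ and drop it from the notation. For $0\le l\le n$, let $M_l=n2^{-l}\bar f_l$ be the expectation of $N_l$. Bernstein's inequality [BLM13, Theorem 2.10] states that, for any fixed function $g$ with $|g|\le\mathbb 1_{I_l(x)}$,

$$\Big|\sum_{i=1}^n\big(g(X_i)-\mathbb E_f[g(X_i)]\big)\Big|\le\sqrt{2M_lL_l}+L_l\tag{6}$$

with probability at least $1-2e^{-L_l}$. Let $A_l$ be the event that (6) fails for $g=\mathbb 1_{I_l(x)}$ or for $g=K_l(x,\cdot)/(\kappa2^l)$. Then $\mathbb P_f(A_l)\le4e^{-pl}n^{-p}$.

Outside $A_l$, we have $|N_l-M_l|\le M_l/2+2L_l$. Hence $M_l\le2N_l+4L_l$ and $N_l\le3M_l/2+2L_l$, so that

$$\sqrt{2M_lL_l}+L_l\le2\sqrt{N_lL_l}+4L_l\le7\big(\sqrt{M_lL_l}+L_l\big).$$

Multiplying by $\kappa2^l/n$ gives

$$|\hat f_l-f_l|\le\hat t_l\le7\kappa t_l\qquad\text{outside }A_l.\tag{7}$$

By construction, $\tilde f_l$ lies between $\tilde f_{l-1}$ and any point of the interval (3) of level $l$. Taking this point to be $\hat f_l$, we get $|\tilde f_l|\le\kappa2^l$ by (2) and induction. Also $|f_l|\le\kappa2^l$.

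Fix $j\in\{0,\dots,n\}$ and put

$$e_l=|\tilde f_l-f|,\qquad\Delta=\sup_{l\ge j}|f_l-f|,\qquad W=\max_{0\le l\le n}2\kappa2^l\,\mathbb 1_{A_l}.$$

Let $j\le l\le n$. On $A_l$, the preceding bounds give $e_l\le\Delta+W$. Outside $A_l$, the interval of level $l$ contains $f_l$ by (7), and therefore

$$e_l\le\Delta+14\kappa t_l\qquad\text{and}\qquad e_l\le\max\{e_{l-1},\Delta\}.$$

We use the first of these at $l=j$ and the second at $l>j$. By induction, $e_n\le\Delta+14\kappa t_j+W$.

Minimizing over $j$ yields $|\hat f-f|\le14\kappa U+W$ at the point $x$. Moreover,

$$\mathbb E_f[W^p]\le4(2\kappa)^p\,n^{-p}\sum_{l\ge0}(2/e)^{pl}\le Cn^{-p}.$$

Taking $p$-th moments and integrating in $x$ completes the proof. $\square$

### 4.2. Proof of Proposition 3

Define

$$b_j(x)=\sup_{I_j(x)}|f_{j+1}-f_j|,\qquad B_j=\sum_{l\ge j}b_l.$$

We first show, by a standard argument (compare [DP88, Aka12]), that

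$$\|b_j\|_\pi\le C2^{-j\alpha}.\tag{8}$$

The function $g_j$ of (1) satisfies $\|f-g_j\|_\pi\le C2^{-j\alpha}$. Its degree is at most $\lfloor\alpha\rfloor\le r$, so it is fixed by $P_j$ and $P_{j+1}$. Thus $f_{j+1}-f_j=(P_{j+1}-P_j)(f-g_j)$, and (2) gives

$$b_j(x)\le3\kappa2^j\int_{I_j(x)}|f-g_j|.$$

If $\pi\ge1$, (8) follows from Jensen's inequality.

If $\pi<1$, put $h_l=g_{l+1}-g_l$. Since $\sum_l\|f-g_l\|_\pi^\pi<\infty$, we have $g_l\to f$, and so $|f-g_j|\le\sum_{l\ge j}|h_l|$, almost everywhere. For $J\in\mathcal D_{l+1}$, the equivalence of quasi-norms on polynomials of degree at most $r$ gives $(\int_J|h_l|)^\pi\le C|J|^{\pi-1}\int_J|h_l|^\pi$. As $u\mapsto u^\pi$ is subadditive,

$$\|b_j\|_\pi^\pi\le C2^{-j(1-\pi)}\sum_{l\ge j}\sum_{J\in\mathcal D_{l+1}}\Big(\int_J|h_l|\Big)^\pi\le C\sum_{l\ge j}2^{(l-j)(1-\pi)}2^{-l\alpha\pi}.$$

This proves (8), because $1-\pi-\alpha\pi=\pi(\gamma-1)<0$.

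The function $b_j$ is constant on intervals of length $2^{-j}$. Hence (8) implies

$$\|b_j\|_\infty\le C2^{j\gamma},\qquad\|b_j\|_p^p\le\|b_j\|_\infty^{p-\pi}\|b_j\|_\pi^\pi\le C2^{-j(1-p\gamma)}.\tag{9}$$

We obtain (5) by summing geometric series, using the subadditivity of $\|\cdot\|_\pi^{\min\{\pi,1\}}$ and of $\|\cdot\|_p$.

By (2), $|f_l(x)-f(x)|\le\kappa2^l\int_{I_l(x)}|f(y)-f(x)|\,\mathrm dy$, which tends to $0$ at every Lebesgue point of $f$. Telescoping then gives the first part of (4).

Finally, $\bar f_j(x)$ is also the mean of $f_j$ over $I_j(x)$, and $|f_0|\le\kappa$. Therefore

$$\bar f_j(x)\le\sup_{I_j(x)}|f_j|\le\kappa+\sum_{l<j}b_l(x)\le\kappa+\sum_{l<i}\|b_l\|_\infty+B_i(x).$$

By (9), this gives the second part of (4). $\square$

### 4.3. Proof of Theorem 4

Let $\varepsilon=(\log n)/n$, so that $1/n\le\varepsilon<1$. By Proposition 2, it is enough to prove that $\|U\|_p\le C(\log n)^\tau\varepsilon^\psi$.

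Put $w_i=\varepsilon s_i2^{id}$. By the definitions of $d$ and $\sigma_i$,

$$\varepsilon2^i\sigma_i=2^{2i\gamma}w_i.\tag{10}$$

We have $w_0=\varepsilon$ and $2^d\le w_{i+1}/w_i\le2^{d+1}$. Let $k$ be the last index with $w_k\le1$. Then $k\le d^{-1}\log_2n$ and $w_k>2^{-d-1}$.

*A pointwise bound.* Fix $i\in\{0,\dots,k\}$, and let $m=m(i)$ be the largest integer such that $2^{m(1+2\alpha)}w_i\le1$. Then $0\le m\le\log_2n$ and

$$2^mw_i\le2^{-2m\alpha},\qquad w_i^\nu\le2^{-m\alpha}\le2^\alpha w_i^\nu.\tag{11}$$

We evaluate the minimum defining $U$ at the level $j=i+m$. Since $j\le(1+1/d)\log_2n$, we have $L_j/n\le C\varepsilon$, and $j\le n$ for $n$ large. Set

$$Y_i=2^{-i\gamma}\big(B_i+2^{m\alpha}B_{i+m}\big).$$

From (4) and $2^{i\gamma}\le\sigma_i$, we get almost everywhere

$$\sup_{l\ge j}|f_l-f|\le2^{i\gamma-m\alpha}Y_i,\qquad\bar f_j\le C\sigma_i(1+Y_i).$$

From (10) and (11),

$$\sqrt{\varepsilon2^j\sigma_i}\le2^{i\gamma-m\alpha},\qquad\varepsilon2^j\le2^{-i\gamma}\varepsilon2^j\sigma_i\le2^{i\gamma-2m\alpha}.$$

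These four inequalities and (11) show that, almost everywhere,

$$U\le C\,2^{i\gamma}w_i^\nu\,(1+Y_i)\qquad\text{for all }0\le i\le k.\tag{12}$$

*Integration.* As $\pi(\alpha+\gamma)=1$, the first part of (5) gives $\int Y_i^\pi\le C2^{-i}$. For $i=k$, we have $2^{m\alpha}\le w_k^{-\nu}\le C$, and hence $Y_k\le C2^{-k\gamma}B_k$. The second part of (5) then gives $\int Y_k^p\le C2^{-k}$.

For $i<k$, let $E_i$ be the set of points at which $i$ is the first index with $Y_i\le1$. Let $E_k$ be the rest of $[0,1]$. For $1\le i\le k$, we have $E_i\subset\{Y_{i-1}>1\}$, so Markov's inequality yields $|E_i|\le C2^{-i}$. This bound is trivial for $i=0$. Consequently,

$$\int_{E_i}(1+Y_i)^p\le C2^{-i}\qquad\text{for all }0\le i\le k.$$

We apply (12) on each $E_i$ and use $1-p\gamma=pd\mu$ to obtain

$$\|U\|_p^p\le C\sum_{i=0}^k2^{-ipd\mu}\,w_i^{p\nu}.\tag{13}$$

*The rates.* If $\nu<\mu$, the sum in (13) equals

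$$\varepsilon^{p\nu}\sum_{i=0}^ks_i^{p\nu}\,2^{-ipd(\mu-\nu)}\le C\varepsilon^{p\nu}.$$

If $\nu\ge\mu$, we use $w_i\le2^{-(k-i)d}$ and write the same sum as

$$\sum_{i=0}^k(\varepsilon s_i)^{p\mu}\,w_i^{p(\nu-\mu)}\le(\varepsilon s_k)^{p\mu}\sum_{i=0}^k2^{-(k-i)pd(\nu-\mu)}.$$

The last sum is bounded if $\nu>\mu$, and equals $k+1\le C\log n$ if $\nu=\mu$. The factor $s_k^{p\mu}$ equals $1$ unless $\gamma=0$. In that case $p\mu=1$, and it equals $k+1\le C\log n$. Thus $\|U\|_p^p\le C(\log n)^{p\tau}\varepsilon^{p\psi}$ in all cases. $\square$

### 4.4. Proof of Theorem 1

We apply Theorem 4 with $r=\lfloor\alpha\rfloor$. It remains to make the estimator take its values in $\mathcal F=\mathcal B^\alpha_{\pi,\infty}(R)$.

By Proposition 3, $\mathcal F$ is contained in the separable space $\mathbb L^p([0,1])$. Fix a dense sequence in $\mathcal F$, and let $\check f$ be its first term satisfying $\|\check f-\hat f\|_p\le\inf_{g\in\mathcal F}\|g-\hat f\|_p+1/n$. This is a measurable choice, and

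$$\|\check f-f\|_p\le2\|\hat f-f\|_p+1/n$$

for every $f\in\mathcal F$. The result follows. $\square$
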